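\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathfrak d}
\newcommand{\mean}{\mathsf m}

\title{Kinks Characterise Universal Near-Minimum-Norm Interpolation, with Consequences for Regression and Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Lazily Adapted Constant Kinky Inference (LACKI)} explains noise-free data by a function of smallest Lipschitz norm. It is \emph{universal}: it converges uniformly to every continuous target along every dense sequence of inputs. We determine which other norms support such a guarantee. We consider all norms with uniformly compact unit ball on a dense subspace of $C(\X)$, where $\X$ is a compact metric space without isolated points, and all rules that interpolate with a norm within a constant factor of the minimum. A universal rule exists if and only if functions can be cut off at any height at a bounded cost in norm. Otherwise, all these rules diverge for a generic target and input sequence. For $2\le p<\infty$, some norm of $L^p$ type passes this test if and only if the topological dimension of $\X$ is less than $p+1$. No uniformly convex norm passes if the dimension is infinite. Two-layer ReLU networks with weight decay fail on $[0,1]^d$ for every $d\ge2$, even for $C^1$ targets. The failures carry over to penalised least squares under a suitable i.i.d.\ input distribution, and to adaptive tracking control of a fully actuated plant.
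\end{abstract}

\section{Introduction}

A learner that is part of a feedback loop does not choose its training inputs. They are the states the plant happens to visit, and they may cluster in any fashion. Nor can one usually verify that the unknown dynamics belong to a given function class. One would therefore like a learning rule to succeed for every continuous target, however the inputs are arranged.

Calliess \cite{Cal} proved guarantees of this kind for LACKI, a form of Lipschitz interpolation that uses the smallest constant compatible with the data. He interpreted this choice as Occam's razor. Many other methods apply the same razor with a different measure of complexity. Gaussian process interpolation minimises a Hilbert norm, splines minimise Sobolev norms, and wide two-layer networks with weight decay minimise a variation norm. All these hypothesis spaces can approximate every continuous function. But the existence of a good approximation does not imply that the razor selects it.

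The known results treat particular norms. For kernel interpolation, which is linear, convergence for all continuous targets along a given sequence amounts to boundedness of the Lebesgue constants \cite{VB,EVH}. This has been verified for quasi-uniform inputs in some settings \cite{HNW,EVH}. For the penalty $\int|\nabla g|^p$, interpolation degenerates unless $p$ exceeds the input dimension \cite{ElA,ST}. We know of no earlier criterion that applies to arbitrary norms and nonlinear rules.

This work provides one. We call a rule an \emph{Occam rule} if it interpolates the data with a norm within a constant factor of the smallest possible. Under the standing assumptions of Sec.~\ref{sec:setting}, we prove the following.

\begin{itemize}
\item A norm has a universal Occam rule if and only if it \emph{admits kinks}, meaning that every function can be cut off at every height at bounded cost. If it does not, then one generic target and input sequence make all its Occam rules diverge (Thm.~\ref{thm:main}).
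\item For $2\le p<\infty$, some norm of $L^p$ type admits kinks if and only if $\dim\X<p+1$ (Thm.~\ref{thm:dim}). The necessity holds for every choice of features, basis or differential operator. As the dimension grows, $p$ must therefore tend to infinity, which is the exponent of the Lipschitz norm.
\item The weight decay norm of two-layer ReLU networks does not admit kinks in any dimension $d\ge2$. Here divergence occurs even for continuously differentiable targets (Thm.~\ref{thm:nets}).
\end{itemize}

Sec.~\ref{sec:occam} introduces Occam rules and proves these results. Sec.~\ref{sec:control} derives a consequence for model-reference adaptive control, and Sec.~\ref{sec:concl} lists what remains open. The appendix discusses related work and states the classical facts (F1)--(F4) that we use.

\section{Occam rules and kinks}\label{sec:occam}

\subsection{Occam rules}\label{sec:setting}

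\textbf{Setting.} Throughout, the input space $(\X,\dd)$ is a nonempty compact metric space without isolated points, and $\dim\X$ is its topological (covering) dimension. The target is a function $f\in C(\X)$. Given inputs $(x_i)\in\X^\N$, the learner sees at time $n$ the values of $f$ on the grid $G_n=\{x_1,\dots,x_n\}$. Observations are exact unless stated otherwise.

\begin{defn}[Hypothesis space]
A \emph{hypothesis space} is a dense linear subspace $\B\subset C(\X)$ with a norm $\norm\cdot$ whose closed unit ball $\B_1$ is compact in $C(\X)$.
\end{defn}

Examples include the Lipschitz and H\"older spaces, the Sobolev spaces $W^{s,p}([0,1]^d)$ with $1<p<\infty$ and $sp>d$, and the reproducing kernel Hilbert spaces of continuous universal kernels. Compactness makes $\B$ complete and its norm lower semicontinuous under uniform convergence. It also gives
\[
\omega(r):=\sup\{|g(x)-g(x')|: g\in\B_1,\ \dd(x,x')\le r\}\longrightarrow0\qquad(r\to0).
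\]
Rescaling the norm affects none of our notions, so in proofs we assume $\norm g_\infty\le\norm g$.

\textbf{Learning.} By density, any values on a finite set $S$ can be interpolated in $\B$. We write
\[
\norm f_S:=\min\{\norm g: g\in\B,\ g=f\text{ on }S\}.
\]

\begin{defn}[Occam rule]
An \emph{Occam rule} for $\B$ maps each finite sample to a predictor $\hat f_n\in\B$ such that, for some constant $A$,
\[
\hat f_n=f\ \text{ on }G_n,\qquad \norm{\hat f_n}\le A\,\norm f_{G_n}.
\]
It is \emph{universal} if $\norm{\hat f_n-f}_\infty\to0$ for every $f\in C(\X)$ and every dense sequence $(x_i)$.
\end{defn}

Exact minimisers are the case $A=1$. Allowing $A>1$ also covers inexact optimisation and any data-dependent choice among uniformly equivalent norms, such as tuning the length scale of a Mat\'ern kernel within a compact range.

\begin{rem}[LACKI]\label{rem:lacki}
With exponent one and no noise allowance, the LACKI predictor \cite{Cal} is
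\[
\hat f_n(x)=\tfrac12\min_{i\le n}\bigl(f(x_i)+L_n\dd(x,x_i)\bigr)+\tfrac12\max_{j\le n}\bigl(f(x_j)-L_n\dd(x,x_j)\bigr),
\]
where $L_n$ is the best Lipschitz constant of the sample. It interpolates and is $L_n$-Lipschitz. If $i$ and $j$ attain the two extrema, then $f(x_i)\le\hat f_n(x)\le f(x_j)$. Hence LACKI is an Occam rule with $A=1$ for the norm $\max\{\norm g_\infty,\mathrm{Lip}(g)\}$.

Let $r=\dd(x,G_n)$. Both $x_i$ and $x_j$ lie within $r+2\norm f_\infty/L_n$ of $x$. So, with $\omega_f$ the modulus of continuity of $f$,
\begin{equation}\label{eq:lacki}
|\hat f_n(x)-f(x)|\le\min\bigl\{L_nr+\omega_f(r),\ \omega_f(r+2\norm f_\infty/L_n)\bigr\}.
\end{equation}
Distinguishing whether or not $L_n\le r^{-1/2}$ shows that the bound vanishes as $r\to0$, uniformly in $L_n$. Thus LACKI is universal.
\end{rem}

\subsection{A characterisation of universality}

\begin{defn}[Kinks]
A hypothesis space \emph{admits kinks} if there is $C\ge1$ such that, for all $\phi\in\B$ and $\delta>0$, some $g\in\B$ satisfies
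\begin{equation}\label{eq:kink}
g=\phi\ \text{ on }\{|\phi|\le\delta\},\qquad\norm g\le C\norm\phi,\qquad\norm g_\infty\le C\delta.
\end{equation}
\end{defn}

For the Lipschitz norm one can take the clipped function $[\phi]_\delta:=\max\{-\delta,\min\{\phi,\delta\}\}$. In general, $g$ has to follow the slope of $\phi$ up to height $\delta$ and level off before height $C\delta$. As $\delta\to0$, this demands arbitrarily sharp bends at bounded cost.

\begin{defn}[Fatal pair]
A pair $(f,(x_i))$ is \emph{fatal} for $\B$ if $(x_i)$ is dense and, for every $k\in\N$, there is an $n$ such that
\[
g\in\B,\quad g=f\text{ on }G_n,\quad\norm g\le k\norm f_{G_n}\qquad\Longrightarrow\qquad\norm g_\infty>k.
\]
\end{defn}

On a fatal pair, every Occam rule has $\limsup_n\norm{\hat f_n-f}_\infty=\infty$. Recall that a set is \emph{residual} if it contains a countable intersection of dense open sets.

The idea of our argument is as follows. Suppose the inputs fall where a large function $\phi$ is close to zero. The data are then small, but if $\phi$ cannot be cut off cheaply, every cheap explanation of them is large. The first lemma turns such samples into divergence. The second shows that they remain available however much of $\X$ has been explored.

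\begin{lem}\label{lem:baire}
Let $\F$ be a Banach space continuously embedded in $C(\X)$, with $\B\cap\F$ dense in $\F$. Assume:
\begin{itemize}
\item[(H)] For all $N\ge1$, $\epsilon>0$ and disjoint nonempty open sets $U_1,\dots,U_m\subset\X$, there are a finite set $S$ meeting every $U_i$ and functions $\phi\in\B$, $h\in\F$ with $h=\phi$ on $S$ and $\norm h_\F\le\epsilon$, such that no $g\in\B$ satisfies
\begin{equation}\label{eq:H}
g=\phi\text{ on }S,\qquad\norm g\le N\norm\phi,\qquad\norm g_\infty\le N.
\end{equation}
\end{itemize}
Then the fatal pairs are residual in $\F\times\X^\N$.
\end{lem}

\begin{proof}
Let $O_k$ be the set of pairs $(f,(x_i))$ for which there are $n$ and $R$ such that
\begin{itemize}
\item[(i)] $x_1,\dots,x_n$ are distinct and $\norm f_{G_n}<R$;
\item[(ii)] no element of $\mathcal K=\{g\in\B:\norm g\le kR,\ \norm g_\infty\le k\}$ equals $f$ on $G_n$.
\end{itemize}
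Dense sequences are residual in $\X^\N$, so it suffices to show that $O_k$ is open and dense.

\emph{Openness.} Choose an interpolant $g_0$ of norm less than $R$, and $\ell_j\in\B$ with $\ell_j(x_i)=\delta_{ij}$. After a small perturbation of $f,x_1,\dots,x_n$, the matrix $(\ell_j(x_i))$ is close to the identity and the residuals of $g_0$ are small. Adding a small combination of the $\ell_j$ to $g_0$ restores interpolation, so (i) persists. Since $\mathcal K$ is compact, $\min_{g\in\mathcal K}\max_{i\le n}|g(x_i)-f(x_i)|$ depends continuously on the pair. So (ii) persists too.

\emph{Density.} Every nonempty open subset of $\F\times\X^\N$ contains a set of the form
\[
\{\norm{f-f_0}_\F\le\epsilon,\ x_i\in U_i\text{ for }i\le m\}
\]
with $f_0\in\B\cap\F$ and nonempty open $U_i$. These can be taken disjoint because $\X$ has no isolated points. Apply (H) with $N=2k+1+\norm{f_0}$. Since $g=\phi$ violates \eqref{eq:H}, we have $\norm\phi\ge\norm\phi_\infty>N>\norm{f_0}$.

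Put $f=f_0+h$ and enumerate $S$ as $x_1,\dots,x_n$ with $x_i\in U_i$ for $i\le m$. Then $\norm f_S\le\norm{f_0+\phi}<R:=2\norm\phi$, which is (i). If some $g\in\mathcal K$ equalled $f$ on $S$, then $g-f_0$ would satisfy \eqref{eq:H}. This proves (ii).
\end{proof}

\begin{lem}\label{lem:local}
If $\B$ does not admit kinks, then \textup{(H)} holds with $\F=C(\X)$.
\end{lem}

\begin{proof}
Suppose (H) fails for some $N,\epsilon,U_1,\dots,U_m$. We show that $\B$ admits kinks. Put $C_0=\max\{N,N/\epsilon\}$.

(i) \emph{If $Z=\{|\phi|\le\delta\}$ meets every $U_i$, then \eqref{eq:kink} is solvable with $C=C_0$.} By scaling $\phi$ we may assume $\delta=\epsilon$. Take $h=[\phi]_\epsilon$. As (H) fails, \eqref{eq:H} is solvable for every finite $S\subset Z$ that meets all the $U_i$. The solution sets are compact and have the finite intersection property. Any common element solves \eqref{eq:kink}.

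(ii) \emph{There are $z_i\in U_i$ and $b_i\in\B$ with $b_i(z_i)=1$ and $b_i=0$ outside $U_i$.} Choose distinct $z_i,z_i'\in U_i$ and a continuous $\beta$ that equals $1$ at $z_i$ and vanishes at $z_i'$ and outside $U_i$. Choose $\phi\in\B$ with $\norm{\phi-\beta}_\infty\le\delta:=1/(2C_0+2)$. The set $\{|\phi|\le\delta\}$ contains $z_i'$ and $\X\setminus U_i$, so (i) provides a function $g$. Then $\phi-g$ vanishes outside $U_i$ and is at least $1/2$ at $z_i$. A multiple of it serves as $b_i$.

(iii) Now let $\phi$ and $\delta$ be arbitrary, $Z=\{|\phi|\le\delta\}$ and $I=\{i:Z\cap U_i=\emptyset\}$. The function $\phi'=\phi-\sum_{i\in I}\phi(z_i)b_i$ equals $\phi$ on $Z$ and vanishes at $z_i$ for $i\in I$. So $\{|\phi'|\le\delta\}$ contains $Z$ and meets every $U_i$. Applying (i) to $\phi'$ solves \eqref{eq:kink} for $\phi$ with $C=C_0(1+\sum_i\norm{b_i})$.
\end{proof}

\begin{thm}[Kinks characterise universality]\label{thm:main}
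A hypothesis space $\B$ has a universal Occam rule if and only if it admits kinks. More precisely:

\textbf{(A)} If $\B$ admits kinks with constant $C$, there is an Occam rule with $A=2C+1$ such that, for every $f\in C(\X)$ and $r_n=\max_x\dd(x,G_n)$,
\[
\norm{\hat f_n-f}_\infty\le(C+3)\inf_{\phi\in\B}\bigl(\norm{f-\phi}_\infty+\omega(r_n)\norm\phi\bigr).
\]
If the rule is given the values of a function $\tilde f$ with $|\tilde f-f|\le\bar e$ instead, the bound increases by $(C+3)\bar e$.

\textbf{(B)} If $\B$ does not admit kinks, the fatal pairs are residual in $C(\X)\times\X^\N$.
\end{thm}

\begin{proof}
Part (B) follows from Lem.~\ref{lem:baire} and Lem.~\ref{lem:local}. By Baire's theorem, fatal pairs then exist.

For (A), write $\omega=\omega(r_n)>0$ and $\delta(\phi)=\max_{G_n}|\tilde f-\phi|$. Let $g_0$ be a minimum-norm interpolant of the data, and let $\hat\phi$ minimise $\delta(\phi)+\omega\norm\phi$ over $\B$. Comparison with $g_0$ gives $\norm{\hat\phi}\le\norm{g_0}$. Apply \eqref{eq:kink} to $g_0-\hat\phi$ at height $\delta(\hat\phi)$ to obtain $g$, taking $g=0$ if this height is zero. Set
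\[
\hat f_n:=\hat\phi+g.
\]
On $G_n$ we have $|g_0-\hat\phi|\le\delta(\hat\phi)$, so $\hat f_n=g_0$ there. Also $\norm{\hat f_n}\le(1+2C)\norm{g_0}$. Hence this is an Occam rule.

Fix $\phi\in\B$ and put $E=\norm{f-\phi}_\infty+\bar e+\omega\norm\phi$. Then $\delta(\hat\phi)+\omega\norm{\hat\phi}\le\delta(\phi)+\omega\norm\phi\le E$. Passing from any input to its nearest grid point gives
\[
\norm{\hat\phi-\phi}_\infty\le\delta(\hat\phi)+\delta(\phi)+\omega(\norm{\hat\phi}+\norm\phi)\le2E.
\]
Together with $\norm g_\infty\le CE$ and $\norm{\phi-f}_\infty\le E$, this proves the bound. For a dense sequence $r_n\to0$, and the infimum tends to zero because $\B$ is dense.
\end{proof}

The divergence in (B) is not tied to exact interpolation or to deterministic inputs.

\begin{cor}\label{cor:iid}
Let $f$ belong to a fatal pair, let $\gamma>0$ and let $0<\lambda_n\to0$. There is a discrete distribution $P$ with support $\X$ such that, for i.i.d.\ inputs $X_i\sim P$, almost surely every sequence of minimisers of
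\[
\frac1n\sum_{i\le n}\bigl(g(X_i)-f(X_i)\bigr)^2+\lambda_n\norm g^\gamma
\]
is unbounded in $C(\X)$. So is the sequence of predictors of every Occam rule.
\end{cor}

\begin{proof}
Let $S_k$ be a grid that witnesses fatality for $k$. No grid does so for all $k$, so we may take the $S_k$ increasing with dense union. By compactness there is $\tau_k>0$ such that every $g$ with $\norm g\le\norm f_{S_k}$ and $\norm g_\infty\le k$ differs from $f$ by at least $\tau_k$ somewhere on $S_k$.

Let $P$ be proportional to $\sum_k\epsilon_k\,\mathrm{Unif}(S_k)$, where $\epsilon_1=1$ and the weights $0<\epsilon_{k+1}\le\epsilon_k/2$ are chosen inductively. Each point of $S_k$ has mass at least $2\kappa_k$, where $\kappa_k=\epsilon_k/(4|S_k|)$. Given $\epsilon_k$, choose $n_k\ge k$ so large that $\lambda_{n_k}\norm f_{S_k}^\gamma<\kappa_k\tau_k^2$ and that, with probability at least $1-2^{-k}$, each point of $S_k$ has frequency at least $\kappa_k$ among the first $n_k$ inputs. By Hoeffding's inequality this does not depend on the later weights. Then choose $\epsilon_{k+1}\le2^{-k-1}/n_k$, so that these inputs all lie in $S_k$ with probability at least $1-2^{-k}$.

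By the Borel--Cantelli lemma, almost surely both events occur for all large $k$. The grid at time $n_k$ is then $S_k$, which settles the claim for Occam rules. A minimiser $g$ has objective at most $\lambda_{n_k}\norm f_{S_k}^\gamma$. Hence $\norm g\le\norm f_{S_k}$ and $\max_{S_k}|g-f|<\tau_k$, so $\norm g_\infty>k$.
\end{proof}

\subsection{The critical dimension}

We now ask which norms can admit kinks on a given input space.

\begin{defn}
A hypothesis space is \emph{of $L^p$ type} if it is isomorphic to a quotient of a closed subspace of $L^p(\mu)$ for some measure $\mu$.
\end{defn}

This covers every norm $\norm{Dg}_{L^p}$ with a linear operator $D$. It also covers every feature norm $\inf\{\norm c_{\ell^p}:g=\sum_jc_j\phi_j\}$. The Hilbert spaces are the case $p=2$. We write $p'=p/(p-1)$.

\begin{thm}[Critical dimension]\label{thm:dim}
Let $2\le p<\infty$. Some hypothesis space of $L^p$ type on $\X$ has a universal Occam rule if and only if $\dim\X<p+1$. More generally, for $1<p<\infty$:

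\textbf{(A)} If a space of $L^p$ type admits kinks, then $\dim\X<\max\{p,p'\}+1$.

\textbf{(B)} If a uniformly convex space admits kinks, then $\dim\X<\infty$.

\textbf{(C)} If $\dim\X<p+1$, then some space of $L^p$ type admits kinks.
\end{thm}

The first sentence follows from (A), (C) and Thm.~\ref{thm:main}. For (A) and (B), the idea is that averaging over hyperplanes has a smoothing effect which grows with the dimension, whereas a kink along a hyperplane survives the averaging. The hyperplanes are taken in coordinates supplied by $\B$ itself, so no smooth structure on $\X$ is needed.

\subsubsection{Necessity}

Let $d\ge2$ and let $D$ be the closed unit ball of $\R^d$. Given $\zeta\in C_c^\infty(\R)$, define for scalar or vector-valued $u$
\[
T_\delta u(\theta,a)=\delta^{-2}\int_D\zeta\Bigl(\frac{\theta\cdot z-a}\delta\Bigr)u(z)\,dz,\qquad(\theta,a)\in\mathbb S^{d-1}\times\R.
\]

\begin{lem}\label{lem:lower}
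Suppose $\B$ admits kinks and $\dim\X\ge d$. Then there are a bounded, strongly measurable $\Psi:D\to\B^*$, a function $\zeta\in C_c^\infty(\R)$ whose moments of order $0,\dots,d$ vanish, and $c>0$, such that for all sufficiently small $\delta$,
\begin{equation}\label{eq:lower}
\norm{T_\delta\Psi(\theta,a)}_{\B^*}\ge c\qquad\text{for all }\theta\in\mathbb S^{d-1},\ |a|\le\tfrac12.
\end{equation}
\end{lem}

\begin{proof}
Take $\Phi$ from (F1). By density there are $\phi_0,\dots,\phi_d\in\B$ such that $\frac12\le\phi_0\le2$ and $F=(\phi_1,\dots,\phi_d)/\phi_0$ is within distance $1$ of $\Phi$. For $z\in D$, the map $F-z$ is within distance $2$ of $\Phi$ and so has a zero. Hence $F(\X)\supset D$. A continuous surjection between compact metric spaces has a Borel right inverse, so there is a Borel map $\psi:D\to\X$ with $F(\psi(z))=z$. Define
\[
\langle\Psi(z),g\rangle=g(\psi(z))/\phi_0(\psi(z)).
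\]
Point evaluation is a norm-continuous map $\X\to\B^*$, with modulus $\omega$. Thus $\Psi$ is Borel with relatively compact range, and hence bounded and strongly measurable.

For $|a|\le\frac12$, the functions $\phi_{\theta,a}=\sum_{j\ge1}\theta_j\phi_j-a\phi_0$ are bounded in $\B$ and satisfy $\langle\Psi(z),\phi_{\theta,a}\rangle=\theta\cdot z-a$. Apply \eqref{eq:kink} to $\phi_{\theta,a}$ at height $2\delta$. We obtain $g$, with norm bounded independently of $\theta,a,\delta$, such that
\begin{equation}\label{eq:slab}
\langle\Psi(z),g\rangle=\theta\cdot z-a\ \text{ if }|\theta\cdot z-a|\le\delta,\qquad|\langle\Psi(z),g\rangle|\le4C\delta\ \text{ on }D.
\end{equation}

Choose $\eta\in C_c^\infty(-1,1)$ with $\int t\eta(t)\,dt=1$ and with all other moments of order at most $d$ equal to zero. For a constant $\Lambda>1$, put $\zeta(t)=\eta(t)-\Lambda^{-2}\eta(t/\Lambda)$. Its $j$th moment is $1-\Lambda^{j-1}$ times that of $\eta$, and so vanishes for all $j\le d$.

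Let $V(t)$ be the $(d-1)$-dimensional volume of $D\cap\{\theta\cdot z=t\}$. By the first part of \eqref{eq:slab}, the term $\eta$ contributes
\[
\int t\,\eta(t)V(a+\delta t)\,dt
\]
to $\langle T_\delta\Psi(\theta,a),g\rangle$. As $\delta\to0$, this tends to $V(a)\ge V(\frac12)>0$, uniformly in $a$. By the second part of \eqref{eq:slab}, the other term contributes at most $4CV(0)\norm\eta_{L^1}/\Lambda$ in absolute value. Fixing $\Lambda$ so that this is below $V(\frac12)/2$ proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dim} (A)]
Put $q=\max\{p,p'\}$ and suppose there is an integer $d$ with $q+1\le d\le\dim\X$. Take $\Psi$ and $\zeta$ from Lem.~\ref{lem:lower}. We show that $T_\delta\Psi\to0$ in $L^{p'}(\mathbb S^{d-1}\times\R;\B^*)$, contradicting \eqref{eq:lower}.

On scalar functions, $T_\delta$ has norm $O(\delta^{-1})$ both from $L^1$ to $L^1$ and from $L^\infty$ to $L^\infty$. Extend $u$ by zero outside $D$. The Fourier transform of $T_\delta u(\theta,\cdot)$ is
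\begin{equation}\label{eq:slice}
s\mapsto\delta^{-1}\widehat\zeta(-\delta s)\,\widehat u(s\theta).
\end{equation}
The moment conditions give $|\widehat\zeta(s)|^2=O(|s|^{d-1})$ on $\R$. By Plancherel's theorem and polar coordinates, $T_\delta$ has norm $O(\delta^{(d-1)/2-1})$ from $L^2$ to $L^2$. By the Riesz--Thorin theorem, its norm from $L^{p'}$ to $L^{p'}$ is
\[
O(\delta^{(d-1)/q-1})=O(1).
\]

By Fubini's theorem, the same bound holds for functions with values in $L^{p'}(\mu)$. It passes to quotients by lifting simple functions, and to subspaces by restriction. Since $\B^*$ is isomorphic to a subspace of a quotient of $L^{p'}(\mu)$, the operators $T_\delta$, $\delta\le1$, are uniformly bounded on $L^{p'}(D;\B^*)$.

Let $u$ be smooth with compact support in the interior of $D$, and let $Ru(\theta,t)$ be its integral over $\{\theta\cdot z=t\}$. Taylor expansion gives
\[
T_\delta u(\theta,a)=\delta^{-1}\int\zeta(t)\,Ru(\theta,a+\delta t)\,dt=O(\delta),
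\]
uniformly and with bounded support. Finite sums of such functions times elements of $\B^*$ are dense in $L^{p'}(D;\B^*)$. Hence $T_\delta\Psi\to0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dim} (B)]
Take $q$ from (F4) and suppose $\dim\X\ge d>2q$. With $\Psi$ from Lem.~\ref{lem:lower}, we have $\widehat\Psi\in L^q(\R^d;\B^*)$. Hence $\int\norm{\widehat\Psi(s\theta)}_{\B^*}^q|s|^{d-1}ds<\infty$ for some $\theta$. Inverting \eqref{eq:slice} and applying H\"older's inequality,
\[
\norm{T_\delta\Psi(\theta,a)}_{\B^*}\le O(\delta^{-1})\Bigl(\int|\widehat\zeta(\delta s)|^{q'}|s|^{-(d-1)q'/q}\,ds\Bigr)^{1/q'}=O(\delta^{d/q-2}).
\]
The integral converges because $\widehat\zeta$ is a Schwartz function vanishing to order $d+1$ at zero. Since $d>2q$, this contradicts \eqref{eq:lower}.
\end{proof}

\subsubsection{Sufficiency}

On a cube, a Sobolev space of order slightly above one will do. A general input space is mapped into infinitely many copies of a cube that are glued along ever finer grids, in the manner of Laakso \cite{Laa}.

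\begin{proof}[Proof of Thm.~\ref{thm:dim} (C)]
Let $d=\max\{1,\dim\X\}$ and $Q=[0,1]^d$. As $d<p+1$, we can choose $s$ with $\max\{1,d/p\}<s<1+1/p$. The space $W=W^{s,p}(Q)$ is isomorphic to a closed subspace of an $L^p$ space and embeds in $C^\alpha(Q)$ for some $\alpha\in(0,1)$. Since $[v]_\delta=\frac12(|v+\delta|-|v-\delta|)$, (F3) gives
\begin{equation}\label{eq:clip}
\norm{[v]_\delta}_W\le c(\norm v_W+\delta).
\end{equation}
Here and below, $c$ denotes constants depending only on $d,p,s,\alpha$.

(i) \emph{Coordinates.} Take $\pi:\X\to Q$ from (F2). Choose pairs $(E_j^+,E_j^-)$, $j\ge1$, of disjoint closed subsets of $\X$ such that any distinct $x,y$ satisfy $x\in E_j^+$ and $y\in E_j^-$ for infinitely many $j$.

Fix $j$. Each fibre $\pi^{-1}(t)$ is compact and totally disconnected. It is therefore covered by two disjoint open subsets of $\X$, one missing $E_j^-$ and the other missing $E_j^+$. By compactness, these sets also cover the preimage of a neighbourhood of $t$. Let $\Gamma_j$ be the union of the hyperplanes of an axis-parallel cubic grid of mesh $h_j$. If $h_j$ is small, the part of each cell in $Q$ lies in one of these neighbourhoods. Working cell by cell, we obtain a locally constant function
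\[
\sigma_j:\X\setminus\pi^{-1}(\Gamma_j)\to\{\pm1\}
\]
that equals $\pm1$ on $E_j^\pm$ wherever it is defined. Extend it by $1$ to all of $\X$. We also require $h_j^\alpha\le4^{-j}$, and we shift the grids so that no two share a hyperplane. Then each $t\in Q$ lies in at most $d$ of the $\Gamma_j$.

(ii) \emph{Functions on the glued cubes.} Give $\Omega=\{\pm1\}^\N$ the uniform product measure. Let $Y$ be the closed subspace of those $u\in L^p(\Omega;W)$ for which, for each $j$ and almost every $a\in\Omega$, flipping $a_j$ does not change the restriction of $u(a)$ to $\Gamma_j\cap Q$.

Let $u_k$ be the conditional expectation of $u$ given $a_1,\dots,a_k$. Then $\norm{u_k(a)}_W\le2^k\norm u_Y$ for all $a$, and $u_k(a)-u_{k-1}(a)$ vanishes on $\Gamma_k\cap Q$. Therefore
\[
|u_k-u_{k-1}|\le c\,2^kh_k^\alpha\norm u_Y\le c\,2^{-k}\norm u_Y.
\]
So each $u\in Y$ has a continuous version $u(t,a)$ on $Q\times\Omega$, and the unit ball of $Y$ is relatively compact in $C(Q\times\Omega)$. For $t\in\Gamma_j$, this version does not depend on $a_j$.

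(iii) \emph{The hypothesis space.} Put $\sigma=(\sigma_j)_j$ and $Ju(x)=u(\pi(x),\sigma(x))$. If $y_n\to x$, any limit point of $\sigma(y_n)$ differs from $\sigma(x)$ only in the finitely many coordinates $j$ with $\pi(x)\in\Gamma_j$. The function $u(\pi(x),\cdot)$ does not depend on these. Hence $Ju$ is continuous, and $J:Y\to C(\X)$ is a compact operator. Let $\B=JY$ with the quotient norm, a space of $L^p$ type. As $Y$ is reflexive, $\B_1$ is the image of the unit ball of $Y$ and is compact.

Consider the functions $v(t)\prod_{j\in I}a_j$, where $I$ is finite and $v$ is smooth and vanishes on $\Gamma_j$ for $j\in I$. They span an algebra in $Y$ that contains the constants. Its image under $J$ separates any distinct $x,y$. Indeed, if $\pi(x)\ne\pi(y)$, take $I=\emptyset$. Otherwise take $I=\{j\}$ with $x\in E_j^+$, $y\in E_j^-$ and $\pi(x)\notin\Gamma_j$. By the Stone--Weierstrass theorem, $\B$ is dense.

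(iv) \emph{Kinks.} Let $\phi=Ju$ with $\norm u_Y=\norm\phi$. If $\delta\ge\norm\phi_\infty$, take $g=\phi$. Otherwise $\delta\le c\norm\phi$. Clipping preserves the gluing conditions, so by \eqref{eq:clip}, $[u]_\delta$ lies in $Y$ and has norm at most $c\norm\phi$. (It is measurable because point evaluations generate the Borel sets of the separable space $W$.) Then $g=J[u]_\delta=[\phi]_\delta$ satisfies \eqref{eq:kink}.
\end{proof}

\subsection{Two-layer neural networks}

Network norms are of $\ell^1$ type, and Thm.~\ref{thm:dim} does not cover them. Here we use curved kinks instead. Let $\X=[0,1]^d$. A \emph{ridge space} is a hypothesis space whose unit ball is the closed convex hull of a symmetric set $\mathcal R$ of ridge functions $x\mapsto\gamma(w\cdot x)$. The profile $\gamma$ may vary within $\mathcal R$.

The \emph{ReLU space} is given by $\mathcal R=\{\pm(w\cdot x+b)_+:|w|^2+b^2=1\}$. It contains $C^\infty(\X)$, by Fourier inversion, because a sinusoid of frequency $\xi$ has norm $O(1+|\xi|^2)$. Consider the networks $\sum_ja_j(w_j\cdot x+b_j)_+$ with at least $n+1$ units that interpolate $f$ on $G_n$. By rescaling the units and applying Carath\'eodory's theorem, the least weight decay penalty $\frac12\sum_j(a_j^2+|w_j|^2+b_j^2)$ among them is $\norm f_{G_n}$ (cf.\ \cite{NTS}). The penalty also bounds the norm of the network function. Minimising it to within a constant factor is therefore an Occam rule.

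\begin{lem}\label{lem:means}
Let $\B$ be a ridge space. Fix a $k$-dimensional disc in $\X$ with centre $o$ and radius $2\rho$. For $r\in[\rho,2\rho]$, let $\mean g(r)$ be the mean of $g$ over the concentric sphere of radius $r$ in this disc. Assume that $k=3$, or that $k=2$ and $\mathcal R$ is uniformly Lipschitz. Then $\mean g\in C^1$ for all $g\in\B$, and for every $R$ there is $\beta>0$ such that
\begin{equation}\label{eq:means}
\norm g\le R,\quad\norm g_\infty\le\beta\qquad\Longrightarrow\qquad\max|(\mean g)'|<\rho.
\end{equation}
\end{lem}

\begin{proof}
On the disc, each $g\in\mathcal R$ has the form $\gamma(\theta\cdot(x-o))$, where $\theta$ is a unit vector and $\gamma(t)=g(o+t\theta)$. These profiles are uniformly bounded and equicontinuous. For $k=3$ we have
\[
\mean g(r)=\frac1{2r}\int_{-r}^r\gamma(t)\,dt.
\]
For $k=2$ we have $\mean g(r)=\int\gamma(rt)\nu(t)\,dt$, where $\nu$ is the arcsine density on $(-1,1)$. Hence
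\[
(\mean g)'(r)=\int\gamma'(t)\,r^{-2}t\,\nu(t/r)\,dt,
\]
and the factor multiplying $\gamma'$ depends continuously on $r$ in $L^1(\R)$.

In both cases $\mean(\mathcal R)$ is relatively compact in $C^1[\rho,2\rho]$. So is $\mean(\B_1)$, which lies in the closed convex hull of this set. On a compact subset of $C^1$, uniform convergence to zero implies convergence in $C^1$. This gives \eqref{eq:means}.
\end{proof}

\begin{thm}[Two-layer networks are not universal]\label{thm:nets}
Let $\X=[0,1]^d$.

\textbf{(A)} A ridge space containing the quadratic polynomials has no universal Occam rule if $d\ge3$, or if $d=2$ and $\mathcal R$ is uniformly Lipschitz.

\textbf{(B)} For the ReLU space and $d\ge2$, the fatal pairs are residual in $C^1(\X)\times\X^\N$.
\end{thm}

\begin{proof}
\textbf{(A)} Take a disc as in Lem.~\ref{lem:means} and $\phi(x)=|x-o|^2-\rho^2$. Any solution $g$ of \eqref{eq:kink} has $(\mean g)'(\rho)=2\rho$. For small $\delta$, this contradicts \eqref{eq:means} with $R=C\norm\phi$. Now apply Thm.~\ref{thm:main}.

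\textbf{(B)} We verify (H) for $\F=C^1(\X)$. Choose points $z_i\in U_i$ and a closed ball in $\X$, with centre $o$ and radius $3\rho$, that contains none of them. Let $\phi_0$ be smooth, vanish outside this ball, and equal $|x-o|^2-\rho^2$ for $|x-o|\le2\rho$. Fix a two-dimensional plane through $o$, and take $\beta$ from \eqref{eq:means} for $R=N\norm{\phi_0}$.

For large $n$, put $\delta=n^{-3/2}$. Let $S$ consist of the $z_i$, of $n$ equally spaced points on the circle of radius $\rho$, and of $n$ equally spaced points on the circle of radius $\rho+\delta$, the latter rotated by $\pi/n$.

Along either circle, the angular derivatives of the elements of $\mathcal R$ have uniformly bounded variation. Their $l$th Fourier coefficients are therefore $O(l^{-2})$. So for every $g\in\B$, the average over the $n$ points differs from the mean over the circle by $O(n^{-2})\norm g$. If $g=\phi_0$ on $S$ and $\norm g\le R$, then
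\[
\frac{\mean g(\rho+\delta)-\mean g(\rho)}\delta\ge2\rho-O(n^{-1/2})\ge\rho
\]
for large $n$. By \eqref{eq:means}, $\norm g_\infty>\beta$. Thus \eqref{eq:H} has no solution for $\phi=(N/\beta)\phi_0$, a function that does not depend on $n$.

On $S$, $\phi$ vanishes except at the points of the outer circle, where it is $O(\delta)$. Each of these points is at distance at least $c/n$ from the rest of $S$, for some $c>0$. A sum of disjoint smooth bumps therefore gives $h=\phi$ on $S$ with $\norm h_{C^1}=O(n\delta)$. This is at most $\epsilon$ for large $n$, and Lem.~\ref{lem:baire} applies.
\end{proof}

\begin{rem}[Depth]
Unbounded depth removes the obstruction. Start from the functions $1,x_1,\dots,x_d$, and let each new unit clip, at any height, a combination of earlier ones whose weights have $\ell^1$ norm at most one. The closure of the set of all units is convex, symmetric, bounded in the Lipschitz norm and invariant under clipping. Its span contains the ReLU units and so is dense. It is thus the unit ball of a hypothesis space that admits kinks with $C=1$.
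\end{rem}

\section{Occam rules and model-reference adaptive control}\label{sec:control}

We now place the learner in a feedback loop. Let $\X=[0,1]^d$, and extend functions on $\X$ to $\R^d$ through the nearest-point projection. Consider the fully actuated plant
\[
x_{n+1}=f(x_n)\,v+u_n,\qquad x_n,u_n\in\R^d,
\]
with a known unit vector $v$ and an unknown drift $f\in C(\X)$. Each transition reveals $f(x_n)$. Given a reference $(\xi_n)$ and a matrix $M$ of spectral radius less than one, put $e_n=\xi_n-x_n$ and apply the control $u_n=\xi_{n+1}-Me_n-\hat f_{n-1}(x_n)v$, where $\hat f_0=0$. As in \cite{Cal}, the tracking error is driven by the prediction error:
\begin{equation}\label{eq:err}
e_{n+1}=Me_n+F_nv,\qquad F_n:=\hat f_{n-1}(x_n)-f(x_n).
\end{equation}

With LACKI as the learner, $e_n\to0$ for every such $f$ and every bounded reference. Indeed, $|F_n|\le2\norm f_\infty$ by Rem.~\ref{rem:lacki}, so the state is bounded. The distance from $x_n$ to its predecessors then vanishes, and \eqref{eq:lacki} gives $F_n\to0$. This is the argument of \cite{Cal}. Without kinks, the conclusion is false.

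\begin{thm}[Tracking failure]
Suppose $\B$ does not admit kinks. Then there is $f\in C(\X)$ such that, for every Occam rule and every stable $M$, some initial state and bounded reference give a closed-loop trajectory that stays in $\X$ and has $e_n\not\to0$. For the ReLU space with $d\ge2$, one can take $f\in C^1(\X)$.
\end{thm}

\begin{proof}
By Thm.~\ref{thm:main} or Thm.~\ref{thm:nets}, together with the Kuratowski--Ulam theorem, there is an $f$ that forms a fatal pair with a residual set of sequences. Call a finite string of inputs \emph{good} if a residual set of continuations completes it to such a sequence. The empty string is good. By the Kuratowski--Ulam theorem again, a good string has a residual set of good extensions of each length. In particular, it has a fatal continuation along which all strings are good.

Starting from a good string of length one, we repeat the following step. Follow such a continuation for as long as $\norm{\hat f_n-f}_\infty\le1$. By fatality, this stops after finitely many inputs, possibly none. At that time the error $\hat f_n-f$ vanishes at $x_1$ and exceeds one in absolute value somewhere. As $\X$ is connected, the open set $\{\frac12<|\hat f_n-f|<1\}$ is nonempty. Append a point of this set that keeps the string good.

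The resulting sequence $(x_n)$ has $|F_n|\le1$ for $n\ge2$, and $|F_n|>\frac12$ infinitely often. Define $e_n$ by \eqref{eq:err} with $e_1=0$, and put $\xi_n=x_n+e_n$. This reference is bounded because $M$ is stable. By induction, the closed loop started at $x_1$ produces exactly the states $x_n$. If $e_n\to0$, then \eqref{eq:err} would give $F_n\to0$, which is false.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that a norm supports universal near-minimum-norm interpolation exactly when it admits kinks. The Lipschitz norm behind LACKI does so on every input space. For $p\ge2$, norms of $L^p$ type can do so exactly in dimensions below $p+1$, and the two-layer ReLU norm fails from dimension two onwards.

The results have limits. The divergence statements use irregular input sequences or specially constructed distributions, and say nothing about quasi-uniform inputs. They do not exclude rules that give up interpolation and tune their regularisation to the grid. The function $\hat\phi$ in the proof of Thm.~\ref{thm:main} is such a rule, and it converges for every $\B$. On the positive side, our universal rule minimises the norm only up to a constant factor, and we make no claim about its computational cost.

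Three questions remain open. The first is to characterise the norms whose exact minimisers are universal. The second is to close the gap between parts (A) and (C) of Thm.~\ref{thm:dim} for $1<p<2$. The third is whether networks of some fixed depth admit kinks.

\appendix
\section{Supplementaries}

\subsection{Related work}

Yakowitz and Szidarovszky \cite{YS} claimed that kriging with suitable stationary kernels converges for all continuous targets. Vazquez and Bect \cite{VB} found a gap in the proof and showed that the claim is equivalent to a bound on the Lebesgue function. Ehring, Vogel and Haasdonk \cite{EVH} develop this uniform boundedness approach for general pairs of spaces. It relies on linearity. Lem.~\ref{lem:baire} and Lem.~\ref{lem:local} replace it by a category argument over targets and inputs jointly. The inconsistency results in \cite{RZ,JVS} concern the interpolation of noisy labels, whereas our labels are exact. The idea of allowing an Occam rule some slack comes from \cite{BEHW}.

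The threshold $p>d$ in \cite{ElA,ST} concerns one particular penalty, while Thm.~\ref{thm:dim} ranges over all norms of $L^p$ type. The link between truncation and maximum principles is classical in potential theory and goes back to Beurling and Deny. The smoothing property of the Radon transform and its proof by interpolation are also classical; see \cite{OS}. We apply it to the dual-valued map $\Psi$.

The Radon transform was used to describe the ReLU norm in \cite{OWSS}. E and Wojtowytsch \cite{EW} showed that functions of finite norm cannot have curved singular sets. That observation motivates the spheres in Lem.~\ref{lem:means}.

\subsection{Basic facts}

Besides textbook analysis, we use the following results. In the first two, $\X$ is any compact metric space.

\begin{itemize}
\item[(F1)] If $\dim\X\ge d$, there is a continuous $\Phi:\X\to\R^d$ such that every continuous map within uniform distance $2$ of $\Phi$ has a zero. Up to translation and scaling, this is the existence of a map with a stable value \cite[Ch.~VI]{HW}.
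\item[(F2)] If $\dim\X\le d$, there is a continuous map $\pi:\X\to[0,1]^d$ whose fibres are totally disconnected (Hurewicz; see \cite[\S45]{Kur}).
\item[(F3)] If $1<p<\infty$ and $1<s<1+1/p$, there is a constant $c$ with $\norm{\,|v|\,}_{W^{s,p}}\le c\norm v_{W^{s,p}}$ for all $v\in W^{s,p}(\R^d)=B^s_{p,p}(\R^d)$ \cite{BM,Osw}. By extension and restriction, the same holds on a cube.
\item[(F4)] If a Banach space $E$ has nontrivial type, there is $q\in[2,\infty)$ such that, for every $d$, the Fourier transform is bounded from $L^{q'}(\R^d;E)$ to $L^q(\R^d;E)$, with $E$ complexified \cite{Bou}. This applies to the dual of a uniformly convex space.
\end{itemize}

\end{document}
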